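# The Price of Noise Addition for Directional Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Directions, such as times of day, positions on the globe, and normalized embeddings, can be privatized in two ways. One can design a mechanism for the sphere, or one can work *ex post*: encode the input, add data-independent noise, and post-process. We determine how much the second approach can lose under pure metric privacy on $\mathbb S^{n-1}$. We allow any encoding, any noise distribution on a Polish abelian group, public randomness, and $r$ adaptive rounds, each private on its own with a budget fixed in advance. The *price* of this approach is the factor by which the total budget must grow to reproduce a mechanism within total variation $1/10$, in the worst case over mechanisms and privacy levels. We prove that the price is $\Theta(\sqrt n)$ for one round and $\Theta(\log n)$ for any number $r\ge\log n$ of rounds. In between, it is $r\,n^{1/(r+1)}$ up to a factor $O((\log n)^{1/(r+1)})$.

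**CCS CONCEPTS:** Security and privacy → Data anonymization and sanitization.

**KEYWORDS:** directional data; metric privacy; additive noise; adaptivity

## 1 INTRODUCTION

Many sensitive records are unit vectors. A check-in time lies on a circle and a location on a globe. The embeddings used in similarity search lie on spheres with hundreds of dimensions. *Directional privacy*, introduced by Weggenmann and Kerschbaum [18], protects such records by making nearby directions hard to distinguish. It has since been applied to high-dimensional retrieval [8].

Weggenmann and Kerschbaum argue that directions call for specialized mechanisms, because *ex post* adaptations of standard noise waste privacy. They prove that on the circle, wrapped Laplace noise has a larger expected error than their Purkayastha mechanism, and they compare further baselines experimentally.

**Problem.** Beating particular baselines does not show that specialized mechanisms are necessary. A designer could choose a nonlinear encoding, tailor the noise to it, wrap it around a torus, or add noise in several adaptive rounds. If some such combination always came within a constant factor in the privacy budget, noise addition would be a universal tool for directional data. We ask whether it does, and if not, how large the loss is.

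**Contributions.** We measure the loss by the worst-case factor in the budget that an ex post mechanism needs to reproduce a given mechanism within total variation $1/10$. Each noisy release must be purely private on its own, and the budgets of the rounds are fixed in advance and added up (Section 3.1).

- In Section 3.2, we simulate *every* directionally private mechanism on $\mathbb S^{n-1}$ by $r$ rounds of standard noise and public randomness, at a factor $O(r\,n^{1/(r+1)})$.
- In Sections 3.3 and 3.4, we show that one round requires a factor $\Omega(\sqrt n)$, whatever the encoding and the noise.
- In Section 3.5, we show that the exponent $1/(r+1)$ is optimal for every fixed $r$, and that no number of rounds reduces the factor below $\Omega(\log n)$.
- In Section 4, we show that the loss is already unbounded for a familiar mechanism, the softmax over inner products with a public list of vectors.

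The results are asymptotic and information-theoretic. We do not optimize constants or running time, and the lower bounds do not concern the von Mises–Fisher and Purkayastha mechanisms themselves.

## 2 BACKGROUND

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and all implied constants are absolute. Output spaces are standard Borel, and all maps and kernels are measurable.

### 2.1 Metric privacy

**Definition 1** ([4]). A mechanism $\mathcal M$ on a metric space $(X,d)$ is *$\epsilon$-private* if
$$\mathcal M(x)[A]\le e^{\epsilon d(x,x')}\mathcal M(x')[A]$$
for all inputs $x,x'$ and events $A$.

On $\mathbb R^D$ we use the Euclidean metric. On $\mathbb S^{n-1}$, $n\ge2$, we use the angle, which gives directional privacy [18].

**Fact 2.** *If $X$ is separable, an $\epsilon$-private mechanism has positive densities $p(z\mid x)$ with respect to any fixed $\mathcal M(x_0)$ such that $\log p(z\mid\cdot)$ is $\epsilon$-Lipschitz for every $z$.*

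To obtain them, choose densities on a countable dense set of inputs, correct them on a null set, and extend by continuity.

**Fact 3** (Standard mechanisms [6, 13]).

1. *Let $f:X\to\mathbb R^D$ be $\lambda$-Lipschitz in a norm $\|\cdot\|$, and let $\xi$ have density proportional to $e^{-\beta\|\xi\|}$. Then $f(x)+\xi$ is $\beta\lambda$-private, and $\|\xi\|$ is Gamma distributed with shape $D$ and rate $\beta$.*
2. *Given finitely many $\lambda$-Lipschitz scores $s_z$, selecting $z$ with probability proportional to $e^{s_z(x)}$ is $2\lambda$-private.*

### 2.2 Sampling and embedding

**Fact 4** (Poisson representation [11]). *Let $T_1<T_2<\cdots$ be a unit-rate Poisson process with independent marks $Z_i\sim Q$, and let $p=dP/dQ>0$. Then the times $T_i/p(Z_i)$, once sorted, form a unit-rate Poisson process with independent marks of law $P$.*

**Fact 5** (Truncated embedding). *Given $M\ge2$ points of a Euclidean space and $k>0$, put $\rho(y,y')=\min\{k,|y-y'|\}$. The points admit a map $\phi$ into $\mathbb R^{O(\log M)}$ with $\rho/2\le|\phi(y)-\phi(y')|\le\rho$.*

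Indeed, the Gaussian kernel gives a Hilbert space embedding with squared distances $k^2(1-e^{-|y-y'|^2/k^2})\in[(1-1/e)\rho^2,\rho^2]$ [16]. The Johnson–Lindenstrauss lemma [9], with distortion $3/2$, then reduces the dimension.

## 3 EX POST MECHANISMS AND THEIR PRICE

We now state the results and explain the ideas behind them. Appendix A contains the proofs.

### 3.1 The price of ex post adaptation

**Definition 6** (Ex post mechanism). A *step* releases $f(x)+\xi$, where $f$ maps inputs into a Polish abelian group and the law of $\xi$ does not depend on $x$. It has *budget* $\epsilon$ if this release is $\epsilon$-private.

An *$r$-round ex post mechanism* draws a public seed and performs $r$ steps. The encoding and the noise law of each step may depend on the seed and on earlier releases. Step $i$ must have a fixed budget $\epsilon_i$ for every seed and history. The output is a possibly randomized function of the seed and the releases. The *budget* of the mechanism is $\sum_i\epsilon_i$.

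By composition, a mechanism with budget $\epsilon$ is $\epsilon$-private. The admissible groups include $\mathbb R^D$, $\mathbb Z^D$, tori, finite abelian groups, and their countable products. Wrapped Laplace noise is a one-round example, as is Laplace noise in $\mathbb R^n$ followed by normalization. Report-noisy-max, with its usual budget, is not an example, because its vector of noisy scores is less private than the index it outputs.

**Definition 7** (Price). A mechanism $\mathcal M'$ *simulates* $\mathcal M$ on a set if $\mathcal M'(x)$ and $\mathcal M(x)$ are within total variation $1/10$ for all $x$ in that set. The *price* $\mathsf P_r(n)$ is the infimum of all $C$ such that, for every $\epsilon>0$, every $\epsilon$-private mechanism on $\mathbb S^{n-1}$ is simulated on $\mathbb S^{n-1}$ by an $r$-round ex post mechanism with budget $C\epsilon$.

**Theorem 8** (Main theorem). *For all sufficiently large $n$:*

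1. $\mathsf P_1(n)=\Theta(\sqrt n)$.
2. *For $1\le r\le\log n$,*
$$\Omega\big(r\,(n/\log n)^{1/(r+1)}\big)\le\mathsf P_r(n)\le O\big(r\,n^{1/(r+1)}\big).$$
3. *For $r\ge\log n$, $\mathsf P_r(n)=\Theta(\log n)$. A single mechanism gives this lower bound for all $r$.*

The bounds in part 2 match up to constants once $r\ge\log\log n$.

### 3.2 A universal simulator

Let $\mathcal M$ be $\epsilon$-private, with densities $p$ relative to $Q=\mathcal M(x_0)$. The seed consists of the pairs $(Z_i,T_i)$ of Fact 4 and independent uniform sign strings $c_i\in\{\pm1\}^{\mathbb N}$. Give index $i$ the score
$$s_i(x)=\log p(Z_i\mid x)-\log T_i .$$
The mark of the highest-scoring index has law $\mathcal M(x)$, so it suffices to communicate that index.

Algorithm 1 sends its sign string in blocks, each scaled by the lead over the runner-up. Once $b$ signs are known, the lead among the remaining indices is of order $b$. The next block can therefore be longer at the same privacy cost. A coarse release of $x$ limits how many signs are needed in total.

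> **Algorithm 1: Simulation in $r$ rounds**
>
> **Parameters:** $K=\lceil10/\delta\rceil$, $B=\lceil n^{1/(r+1)}\rceil$, $b_0=0$, and $b_j=KB^j$ for $j\ge1$.
>
> 1. As part of round 1, release $x+\xi_0$ with noise density $\propto e^{-KB\epsilon|\xi_0|}$. Let $\hat x$ be the nearest unit vector.
> 2. In round $j=1,\dots,r$:
>    - Consider the indices whose strings begin with the $b_{j-1}$ signs recorded so far. Let $i$ be the one with the highest score, and let $\Gamma$ be its lead over the second highest.
>    - Release $\Gamma\cdot(c_i(b_{j-1}+1),\dots,c_i(b_j))+\xi_j$ with noise density $\propto e^{-4K^2B\|\xi_j\|_\infty}$.
>    - Record the signs of this release.
> 3. Output $Z_i$ for the first index whose string begins with the recorded signs and which satisfies $T_i\le Ke^{\pi B^r}p(Z_i\mid\hat x)$. If there is none, output $Z_1$.

**Theorem 9.** *For $n\ge2$, $r\ge1$ and $0<\delta<1$, Algorithm 1 has budget at most $9K^2rB\epsilon=O(\delta^{-2}r\,n^{1/(r+1)})\,\epsilon$. Its output is within total variation $\delta$ of $\mathcal M(x)$ for every $x$.*

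### 3.3 What distinguishes additive noise

Privacy says that the probability of a fixed release changes slowly with the input. Additive noise has a second property. If we fix the *noise* and move the input, then the conclusions that an observer draws also change slowly.

**Lemma 10** (Common noise). *Consider a step with budget $\epsilon$. Let $P,Q$ be mixtures of its output laws and $R=dP/dQ$. For any inputs $x,x'$, almost surely,*
$$\big|\log R(f(x)+\xi)-\log R(f(x')+\xi)\big|\le2\epsilon\,d(x,x').$$

This is the only special property of additive noise that our lower bounds use. The next lemma lets us construct the hard mechanisms in Euclidean space.

**Lemma 11** (Transfer). *Let $\mathcal M$ be $\alpha$-private on $\mathbb R^D$ with $D<n$, and let $U\subset\mathbb R^D$ be bounded. For some $\epsilon>0$ there is an $\epsilon$-private mechanism on $\mathbb S^{n-1}$, obtained by composing $\mathcal M$ with a linear map, with the following property. Any $r$-round ex post simulator of it with budget $C\epsilon/(2\alpha)$ yields an $r$-round ex post mechanism on $\mathbb R^D$ with budget $C$ that simulates $\mathcal M$ on $U$.*

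### 3.4 Lower bound for one round

**Theorem 12.** *Let $k\ge8$ be a power of two. There are a $16$-private mechanism on $\mathbb R^{O(k^2)}$ and a finite set on which no one-round ex post mechanism with budget $k/100$ simulates it.*

The hard input encodes a ranked list of $k$ random labels of $k$ bits each, and the mechanism reports the top label. Exchanging labels near the top barely moves the input. By Lemma 10, additive noise that reveals the top label must thus reveal the top two, then the top four, and so on. Eventually it reveals more than its budget permits.

### 3.5 Lower bound for adaptive rounds

For vectors $v_1,\dots,v_m\in\mathbb R^N$, let $V(x)[b]\propto e^{2\langle x,v_b\rangle}$ be the softmax distribution on $[m]=\{1,\dots,m\}$. We first construct inputs whose winning index becomes exponentially harder to guess as the input moves away from the winning vector.

**Lemma 13** (Codebook). *Let $N$ be sufficiently large and $1\le k=\log m\le N/100$. Put $\eta=3\sqrt{k/N}$ and $\tau=k/2$. There are vectors $v_b$ with $|v_b|^2\le2$ and a random pair $(x,a)\in\mathbb R^N\times[m]$ such that:*

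1. *For every $g\in\mathbb R^N$, fewer than $N$ indices satisfy $\langle g,v_b\rangle>\eta|g|$.*
2. *Always $|x|^2\le2Nk$ and $V(x)[a]\ge0.99$.*
3. *For $0\le t\le\tau$, the point $x_t=x-tv_a$ has a Lebesgue density. If $S$ is a random set of at most $N$ indices that is conditionally independent of $a$ given $x_t$, then $\Pr[a\in S]\le N^2e^{-t/2}$.*

The mechanism $V$ is $6$-private, since $|\nabla\log V(x)[b]|\le4\sqrt2$. It therefore reveals $a$ with a constant budget. Noise addition is much slower: roughly, a round with budget $C_i$ can multiply the observer's information only by $1+O(C_i)$.

**Lemma 14** (Slow learning). *In the setting of Lemma 13, run on $x$ an ex post mechanism on $\mathbb R^N$ with a fixed seed and budgets $C_1,\dots,C_r$, where $r\ge0$. Suppose that*
$$\eta\sum_iC_i\le\frac18\qquad\text{and}\qquad k\ge1000\log N\prod_i(1+50C_i).$$
*Then any list of at most $N$ indices computed from $x_\tau$ and the releases contains $a$ with probability at most $1/10$.*

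Lemma 14 alone yields the exponent $1/(r+2)$. To reach $1/(r+1)$, we give each index a long name, determined by a key stored in further coordinates of the input. Before the last round, many indices are still plausible. By Lemma 10, a last round that reveals the correct name also reveals the names of many alternatives, and this leaks too much about the key.

**Theorem 15.** *Let $N$ be sufficiently large and $C\ge1$ an integer. There is a $14$-private mechanism on $\mathbb R^{2N}$, depending only on $N$ and $C$, that is not simulated on the ball $\{|u|\le N\}$ by any ex post mechanism whose budgets $C_1,\dots,C_r$ satisfy*
$$\sum_{i\le r}C_i\le C\qquad\text{and}\qquad C^2\prod_{i<r}(1+50C_i)\le10^{-8}\frac N{\log N}.\tag{1}$$

## 4 APPLICATIONS

### 4.1 Circular and spherical data

For times of day and geographic locations, $n$ is $2$ or $3$. By Theorem 9, one round of standard noise then reproduces any mechanism, to any fixed accuracy, at a constant factor in the budget. In this sense, specialization can gain only constants in the settings studied in [18].

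Moreover, Algorithm 1 uses only the noise of Fact 3 in real vector spaces, whereas the lower bounds allow all noise laws and all Polish abelian groups. For $r=1$ and for $r\ge\log\log n$, wrapping and tailored noise thus improve the worst-case price by at most a constant factor.

### 4.2 Selecting from a public codebook

Suppose that a user reports which public item, such as a word or a topic, matches their embedding. The finite analogue of the von Mises–Fisher mechanism is a *softmax mechanism*, which selects item $b$ with probability proportional to $e^{\langle x,u_b\rangle}$ for public vectors $u_b$.

**Corollary 16.** *Let $n$ be sufficiently large. For each $r\le\log n$, there are an $\epsilon$ and an $\epsilon$-private softmax mechanism on $\mathbb S^{n-1}$ whose $r$-round ex post simulation requires budget $\Omega(r(n/\log n)^{1/(r+2)})\,\epsilon$. There is also one that requires $\Omega(\log n)\,\epsilon$ for every number of rounds.*

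## 5 RELATED WORK

Weggenmann and Kerschbaum [18] compare directional mechanisms with specific adaptations of Laplace noise. Reimherr et al. [15] compare intrinsic and ambient Laplace noise on manifolds. Both fix the encoding and the noise of the baseline, while our lower bounds range over all choices. For the worst-case error of linear queries, Bhaskara et al. [2] reduce general mechanisms to data-independent noise. Theorem 8 shows that no constant-factor reduction exists when the goal is to reproduce a directional mechanism.

The closest question is due to Steinke [17], who asked whether noisy low-sensitivity queries can replace the exponential mechanism for selection. Leeman and Manurangsi [10] obtain nearly optimal selection error from Gaussian queries under concentrated privacy. They enlarge the lead of the best candidate by subsampling, an idea that also drives Algorithm 1. Asi et al. [1] prove lower bounds for selection from aggregates with Gaussian noise. Harrison and Manurangsi [7] separate additive from non-additive partition selection numerically under Rényi privacy. These results concern particular tasks, whereas we simulate whole output distributions under pure privacy.

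Our simulator uses the Poisson representation of Li and El Gamal [11]. Liu et al. [12] apply it to compress private mechanisms, including metric-private ones, but they randomize the index by a mechanism that is not additive. Identifying a shared sample by hash bits and the receiver's side information follows Braverman and Rao [3].

Lemma 10 is a pointwise form of the argument by which Polyanskiy and Wu [14] prove Wasserstein continuity of entropy and mutual information for additive channels. The last part of the proof of Theorem 15 is a packing argument in the style of Hardt and Talwar [6]. The principle that a private release cannot be sensitive to many directions at once is familiar from local privacy [5]. To our knowledge, the doubling argument of Theorem 12, the recursion of Lemma 14, and the resulting trade-off are new.

## 6 CONCLUSION

We have quantified the advantage of specialized directional mechanisms over ex post adaptations. Under pure privacy with budgets fixed per round, approximate simulation by noise addition costs a worst-case factor $\Theta(\sqrt n)$ in one round. Adaptivity lowers the exponent to $1/(r+1)$, but a factor $\Theta(\log n)$ remains.

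A gap of order $(\log n)^{1/(r+1)}$ remains open for small $r\ge2$. Exact simulation, efficient simulators, and budgets chosen during the interaction are further open directions.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof for the simulator

PROOF OF THEOREM 9. *Budget.* Almost surely, $T_i\to\infty$ and every finite sign pattern begins infinitely many strings. Since $p\le e^{\pi\epsilon}$, the two highest scores then exist for every input and history. On the remaining null set of seeds, use the zero encoding.

Fix a seed and a history, and recall that all scores are $\epsilon$-Lipschitz. If $x$ and $x'$ have the same leader, then $|\Gamma(x)-\Gamma(x')|\le2\epsilon d(x,x')$. If they have different leaders $i$ and $i'$, then
$$\Gamma(x)+\Gamma(x')\le s_i(x)-s_{i'}(x)+s_{i'}(x')-s_i(x')\le2\epsilon d(x,x').$$
Each block is therefore $2\epsilon$-Lipschitz in $\|\cdot\|_\infty$ and costs $8K^2B\epsilon$ by Fact 3. The coarse release costs $KB\epsilon$. The total is at most $9K^2rB\epsilon$.

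*Accuracy.* Fix $x$, and let $i^*$ be the overall leader. By Fact 4, $Z_{i^*}\sim\mathcal M(x)$, and $E=T_{i^*}/p(Z_{i^*}\mid x)$ is a standard exponential variable. We bound the probability that the algorithm selects a different index. Note that $K\ge10$ and $B\ge2$.

Let $\Gamma_j$ be the lead of $i^*$ among the indices sharing its first $b_{j-1}$ signs. Poisson thinning gives $\Gamma_j=\log(1+2^{b_{j-1}}E'/E)$, with $E'$ a standard exponential independent of $E$. For $\gamma_j=B^{j-1}/K$, it follows that
$$\Pr[\Gamma_j\le\gamma_j]\le(e^{\gamma_j}-1)2^{-b_{j-1}}.$$
This is at most $2/K$ for $j=1$. For $j\ge2$ it is at most $e^{-KB^{j-1}/2}$, and these terms sum to at most $1/K$.

The noise $\xi_j$ has dimension at most $b_j$, and $4K^2B\gamma_j=4b_j$. A Chernoff bound for the Gamma law gives $\Pr[\|\xi_j\|_\infty>\gamma_j]\le2^{b_j}e^{-2b_j}$, which sums to at most $1/K$. Outside all these events, induction on $j$ shows that the recorded signs are those of $i^*$.

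By Markov's inequality, $|\xi_0|\le n/(B\epsilon)$ and $E\le K$ each fail with probability at most $1/K$. When both hold,
$$\epsilon d(x,\hat x)\le\pi\epsilon|\xi_0|\le\pi B^r,$$
so $i^*$ satisfies the inequality in line 3.

The expected number of indices satisfying that inequality is $Ke^{\pi B^r}$. Both this set and $i^*$ are independent of the sign strings. Hence another such index shares the first $b_r$ signs of $i^*$ with probability at most $K(e^\pi2^{-K})^{B^r}\le1/K$. The total failure probability is at most $7/K\le\delta$. ∎

### A.2 Proofs for Section 3.3

PROOF OF LEMMA 10. Let $\nu$ be the noise law, $g=f(x)-f(x')$, and $c=e^{\epsilon d(x,x')}$. Privacy gives
$$c^{-1}\nu(A)\le\nu(A+g)\le c\,\nu(A)$$
for every Borel set $A$. Since the group is abelian, these inequalities hold for every translate of $\nu$, and hence for $P$ and $Q$.

Put $P_g(A)=P(A+g)$ and $Q_g(A)=Q(A+g)$. All four measures are equivalent to the law of $f(x')+\xi$. For almost every $w$ under that law,
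$$R(w+g)=\frac{dP_g}{dQ_g}(w)=\frac{dP_g}{dP}(w)\,R(w)\,\frac{dQ}{dQ_g}(w)\in[c^{-2}R(w),\,c^2R(w)].\qquad∎$$

PROOF OF LEMMA 11. Choose $\rho$ with $U\subset\{|u|\le\rho/2\}$. On the sphere, apply $\mathcal M$ to $\rho$ times the first $D$ coordinates. This is $\epsilon$-private for $\epsilon=\alpha\rho$.

On the ball $\{|u|\le\rho/2\}$, the map
$$u\mapsto\big(u/\rho,\sqrt{1-|u|^2/\rho^2},0,\dots,0\big)$$
is a right inverse of that linear map and is $(2/\rho)$-Lipschitz into the sphere. Extend it to $\mathbb R^D$ by first projecting onto the ball. Composing the encodings of a simulator with this map multiplies each budget by at most $2/\rho$. ∎

### A.3 Proof for one round

PROOF OF THEOREM 12. *The mechanism.* Write $k=2^J$. Consider lists $z=(z_0,\dots,z_{k-1})$ of labels in $[2^k]$. Let $\lambda(i)$ be the number of binary digits of $i$, with $\lambda(0)=0$. Define the height of label $b$ by
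$$h_b(z)=\max\{k-\lambda(i):z_i=b\},$$
and set it to $0$ if $b$ does not occur. Apply Fact 5 to the at most $2^{k^2}$ vectors $h(z)$. This gives points $\phi(z)\in\mathbb R^{O(k^2)}$, which form the finite set in the statement.

On input $u$, select $b$ with probability proportional to
$$\exp\big(-8\operatorname{dist}(u,\{\phi(z'):z'_0=b\})\big).$$
This is $16$-private. At $u=\phi(z)$, the label $z_0$ has weight $1$, and any label $b$ has weight at most $e^{-4(k-h_b(z))}$. The labels other than $z_0$ thus have total weight at most
$$\sum_{l\ge1}2^{l-1}e^{-4l}+2^ke^{-4k}<0.03.$$
A simulator must therefore output $z_0$ with probability at least $0.87$. Let $Z$ be a uniform list, and fix a seed that achieves this success probability on $\phi(Z)$. Let $Y$ be the release and $C$ its budget.

*Continuity of information.* Write $P_u$ for the law of the release on input $u$, and let $Q$ be a finite mixture of such laws. Lemma 10 with $R=dP_u/dQ$ gives
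$$\mathrm{KL}(P_u\|Q)\le\mathbb E_{P_{u'}}\log\frac{dP_u}{dQ}+2C|u-u'|\le\mathrm{KL}(P_{u'}\|Q)+2C|u-u'|.$$
The mutual information between an input and its release is the minimum over $Q$ of $\mathbb E\,\mathrm{KL}(P_u\|Q)$, attained at the corresponding mixture. So if two finitely supported input laws can be coupled within distance $c$, their mutual informations differ by at most $2Cc$.

*Doubling.* For a set $A$ of positions, let
$$G(A)=I(Z_A;Y)=I(Z;Y)-I(Z;Y\mid Z_A).$$
The labels are independent, so $G(A\cup A')\ge G(A)+G(A')$ for disjoint $A,A'$.

Let $A_j=\{0,\dots,2^j-1\}$, and let $\sigma_j$ flip the binary digit of value $2^{j-1}$. Then $A_j$ is the disjoint union of $A_{j-1}$ and $\sigma_jA_{j-1}$. Replacing $z$ by $z\circ\sigma_j$ changes only the heights of labels occurring in $A_j$, each by at most $j$. Hence
$$|\phi(z)-\phi(z\circ\sigma_j)|\le j2^{j/2}.$$
This replacement couples the law of $Z$ given any values on $\sigma_jA_{j-1}$ with its law given the same values on $A_{j-1}$. By continuity of information, $G(\sigma_jA_{j-1})\ge G(A_{j-1})-2Cj2^{j/2}$. Therefore
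$$G(A_j)\ge2G(A_{j-1})-2Cj2^{j/2}.$$

The inputs have diameter at most $k$, so privacy gives $G(A_J)\le Ck$. Dividing the recursion by $2^j$ and summing,
$$I(Z_0;Y)=G(A_0)\le2^{-J}Ck+2C\sum_{j\ge1}j2^{-j/2}\le18C.$$
Fano's inequality requires $0.87\,k\log2\le18C+\log2$. This fails for $C=k/100$ and $k\ge8$. ∎

### A.4 Proofs for adaptive rounds

PROOF OF LEMMA 13. Draw the $v_b$ independently from $\mathcal N(0,I/N)$. Some $|v_b|^2$ exceeds $2$ with probability at most $me^{-0.15N}$.

If part 1 fails, then some $N$ of the vectors have a sum of length greater than $N\eta=3\sqrt{Nk}$. Each such sum is standard Gaussian, so this has probability at most $m^N2^{N/2}e^{-9Nk/4}$. Both failure probabilities are $e^{-\Omega(N)}$.

Let $\gamma$ denote the law $\mathcal N(0,kI)$ and its density. Define the disjoint sets
$$U_b=\{x:|x|^2\le2Nk,\ \langle x,v_b\rangle\ge k,\ V(x)[b]\ge0.99\}.$$
Fix $x$ with $s^2:=|x|^2/N\in[k/2,2k]$. Such points have $\gamma$-measure at least $1/2$. The variables $\zeta_b=\langle x,v_b\rangle/s$ are independent standard normals. With $\omega=\sqrt{2k}$, consider the event
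$$\zeta_b\ge\omega+6/\omega\qquad\text{and}\qquad\sum_{b'\ne b}e^{\omega(\zeta_{b'}-\omega)}\le2.$$
The first condition has probability $\Omega(e^{-k}/\sqrt k)$. The sum is independent of $\zeta_b$ and has mean at most $1$, so the event also has probability $\Omega(e^{-k}/\sqrt k)$.

On this event, $\langle x,v_b\rangle\ge s\omega\ge k$ and $\sum_{b'\ne b}e^{\omega(\zeta_{b'}-\zeta_b)}\le2e^{-6}$. All these exponents are negative and $2s\ge\omega$, so $V(x)[b]\ge0.99$. Thus $x\in U_b$.

Summing over $b$ gives $\mathbb E\,\gamma(\bigcup_bU_b)=\Omega(1/\sqrt k)$. For large $N$, we can therefore fix vectors that satisfy the norm bound, part 1, and $\gamma(\bigcup_bU_b)\ge1/N$. Draw $x$ from $\gamma$ conditioned on this union, and define $a$ by $x\in U_a$. Part 2 follows.

For $x\in U_b$ and $0\le t\le k/2$,
$$|x|^2-|x-tv_b|^2\ge2tk-2t^2\ge tk,$$
so $\gamma(x)\le e^{-t/2}\gamma(x-tv_b)$. The joint density of $(x_t,a)$ at $(y,b)$ is therefore at most $Ne^{-t/2}\gamma(y)$. Summing over the at most $N$ indices in $S$ and integrating proves part 3. ∎

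PROOF OF LEMMA 14. Let $Y_1,\dots,Y_r$ be the releases. Given $Y_{<i}$, let $\ell_i(w,u)$ be the log-density of release $w$ in round $i$ on input $u$. By Fact 2, we may take it to be $C_i$-Lipschitz in $u$. Define
$$\Lambda_i(t)=\sum_{j\le i}\big(\ell_j(Y_j,x)-\ell_j(Y_j,x_t)\big),\qquad\theta_i=\eta\sum_{j\le i}C_j\le\frac18,$$
$$\Delta_i=\max_{0\le t\le\tau}\big(\Lambda_i(t)-\theta_it\big)\ge0.$$
Put $h=5\log N$. We will prove that
$$\mathbb E\Delta_i+h\le(1+50C_i)(\mathbb E\Delta_{i-1}+h).\tag{2}$$

*A second release with the same noise.* Write $Y_i=f(x)+\xi$, and set
$$D=\min\{\tau,\,8(\Delta_{i-1}+h)\},\qquad W=f(x_D)+\xi.$$
Given $(x,a,Y_{<i})$, the number $D$ is fixed, and $W$ is distributed as the release of round $i$ on input $x_D$.

Call $s\in[D,\tau]$ *bad* if $\ell_i(W,\cdot)$ is not differentiable at $x_s$, or if its gradient there has inner product greater than $\eta C_i$ with $v_a$. Let $\mu(t)$ be the Lebesgue measure of the bad points in $[D,t]$. Since $|v_a|\le2$, integration along the segment gives, for $t\ge D$,
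$$\ell_i(W,x_D)-\ell_i(W,x_t)\le\eta C_it+2C_i\mu(t).\tag{3}$$

Apply Lemma 10 at the inputs $x$ and $x_D$ to the likelihood ratio between $x$ and $x_t$. Almost surely, for all rational $t\in[D,\tau]$ and then for all such $t$ by continuity,
$$\begin{aligned}\ell_i(Y_i,x)-\ell_i(Y_i,x_t)&\le\ell_i(W,x)-\ell_i(W,x_t)+4C_iD\\&\le6C_iD+\eta C_it+2C_i\mu(t).\end{aligned}$$
For $t\le D$, the left side is at most $2C_iD$. Consequently,
$$\Delta_i\le\Delta_{i-1}+C_i\big(6D+2\mu(\tau)\big).\tag{4}$$

*Bad points are rare.* Fix $s<\tau$. Let $F_s$ be the event that $D\le s$, that $s$ is bad, and that $\mu(s)\le1/N$. We compare the actual law of $(x,a,Y_{<i},W)$ with a reference law. Under the reference law, $(x,a)$ has the same distribution, but $(Y_{<i},W)$ consists of the first $i$ releases on input $x_s$.

On $F_s$ we have $\Delta_{i-1}\le s/8-h$. Also $C_i\le1/(8\eta)\le N$. By (3), the log-likelihood ratio of the actual law to the reference law on $F_s$ is
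$$\Lambda_{i-1}(s)+\ell_i(W,x_D)-\ell_i(W,x_s)\le\Delta_{i-1}+\theta_is+2\le s/4-h+2.$$

Under the reference law, $(Y_{<i},W)$ is conditionally independent of $a$ given $x_s$. Its joint law with $x_s$ is absolutely continuous with respect to the product of the transcript law at input $0$ and Lebesgue measure. By the theorems of Rademacher and Fubini, the gradient at $x_s$ thus exists almost surely.

This gradient has length at most $C_i$. So if $s$ is bad, part 1 of Lemma 13 places $a$ in a list of fewer than $N$ indices determined by $(x_s,Y_{<i},W)$. By part 3, this has reference probability at most $N^2e^{-s/2}$. Hence, under the actual law,
$$\Pr[F_s]\le N^2e^{2-h-s/4}.$$

Now $\int_0^\tau\mathbf 1_{F_s}\,ds=\min\{\mu(\tau),1/N\}$. Since $\mu(\tau)\le N$, we obtain, for $N\ge30$,
$$\mathbb E\mu(\tau)\le N^2\int_0^\tau\Pr[F_s]\,ds\le4e^2N^4e^{-h}\le1.$$
Taking expectations in (4) proves (2).

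*The final list.* By (2) and the assumption on $k$, we have $\mathbb E\Delta_r\le k/200$. Markov's inequality gives $\Pr[\Delta_r>\tau/8]\le0.08$.

Otherwise $\Lambda_r(\tau)\le\tau/4$, and we may replace the transcript by one generated from $x_\tau$ at the cost of a factor $e^{\tau/4}$. By part 3 of Lemma 13, the list contains $a$ with probability at most $0.08+N^2e^{-\tau/4}\le0.1$. ∎

PROOF OF THEOREM 15. *Parameters.* We may assume $C^2\le10^{-8}N/\log N$, since otherwise (1) never holds. Put
$$m=\lfloor\exp(10^{-4}N/C^2)\rfloor,\qquad k=\log m,\qquad q=20C,\qquad L=\lfloor N/q\rfloor.$$
Then $k$ lies between $\frac12\cdot10^{-4}N/C^2$ and $10^{-4}N/C^2$, and $L\ge N/(40C)\ge5$. It follows that
$$C\eta\le0.03,\qquad Ck\le0.004L,\qquad m\le2^{L/4},\qquad\sqrt{2Nk}\le L.\tag{5}$$
Take the codebook and the pair $(x,a)$ of Lemma 13.

*The mechanism.* Identify $[m]$ with a subset of the field $\mathbb F$ of size $2^L$. A *key* is a polynomial $H$ over $\mathbb F$ of degree less than $q$. There are $2^{qL}\le2^N$ keys. By comparison of volumes, a maximal $2L$-separated subset of the ball $\{|w|\le4L\}$ in $\mathbb R^N$ has at least $2^N$ points. Assign a distinct such point $w_H$ to each key.

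For $z\in\mathbb F$, define a score on $\mathbb R^N\times\mathbb R^N$ by
$$s_z(y,w)=\max\Big\{0,\ \max_H\Big(2L-|w-w_H|+\log\sum_{b:H(b)=z}V(y)[b]\Big)\Big\},$$
where $\log0=-\infty$. These scores are $7$-Lipschitz, so selecting $z$ with probability proportional to $e^{s_z}$ is $14$-private.

Let $H$ be a uniform key independent of $(x,a)$, and use the input $u=(x,w_H)$. Then $|u|\le5L\le N$. At this input, every other key contributes at most $0$ to each score. The weight of $H(a)$ is at least $0.99e^{2L}$, and the total weight is at most $e^{2L}+2^L$. The mechanism thus outputs $H(a)$ with probability at least $0.98$.

Suppose that a simulator satisfying (1) exists. Fix a seed for which it outputs $H(a)$ with probability at least $0.88$. Let $Y=(Y_{<r},Y_r)$ be its transcript, and let $\pi(z\mid Y)$ be the posterior law of $H(a)$. Then $\mathbb E\max_z\pi(z\mid Y)\ge0.88$, and so
$$\Pr\big[\pi(H(a)\mid Y)\ge\tfrac12\big]\ge\mathbb E\big[2\max_z\pi(z\mid Y)-1\big]\ge0.76.\tag{6}$$
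Define
$$S=\{b\in[m]:\pi(H(b)\mid Y)\ge2^{-L/4}\}.$$

*The set $S$ is small.* For a fixed transcript, at most $2^{L/4}$ field elements have posterior probability at least $2^{-L/4}$. The values of a uniform key at any $q$ distinct points are independent and uniform. If $Y$ were generated on input $0$, independently of $H$, we would thus have
$$\Pr[|S|\ge q]\le(m2^{-3L/4})^q\le2^{-10CL}.$$
The transcript is $C$-private and $|u|\le5L$. Under the actual law, therefore,
$$\Pr[|S|\ge q]\le(e^52^{-10})^{CL}\le0.01.\tag{7}$$

*The set $S$ contains the alternatives.* Let $O=(x_\tau,H,Y_{<r})$. Draw $a'$ afresh from the conditional law of $a$ given $O$, and put $u'=(x_\tau+\tau v_{a'},w_H)$. Then $|u-u'|\le2k$.

Write the last release as $Y_r=f(u)+\xi$, and let $Y'=(Y_{<r},f(u')+\xi)$. The triple $(H,a',Y')$ has the same law as $(H,a,Y)$. By (6), $\pi(H(a')\mid Y')\ge1/2$ with probability at least $0.76$.

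Given $Y_{<r}$, Bayes' rule expresses $\pi(z\mid Y_{<r},\cdot)$ as a constant times a likelihood ratio of two mixtures of the output laws of the last step. Moreover, $\xi$ is independent of $(u,u',H,a')$ given $Y_{<r}$. Lemma 10 and (5) thus give, almost surely,
$$\pi(H(a')\mid Y)\ge e^{-4Ck}\,\pi(H(a')\mid Y')\ge e^{-0.016L}\,\pi(H(a')\mid Y').$$
For $L\ge5$ we have $\frac12e^{-0.016L}\ge2^{-L/4}$. Hence $\Pr[a'\in S]\ge0.76$, and by (7),
$$\Pr[a'\in S,\ |S|<q]\ge0.75.$$

*Contradiction.* Given $O$, the index $a'$ is independent of $S$ and has the conditional law of $a$. So the list of the $\min\{q,m\}$ most likely indices given $O$ contains $a$ with probability at least $0.75$.

On the other hand, fix $H$ and consider the first $r-1$ rounds on inputs $(\cdot,w_H)$. By (1), (5), and the lower bound on $k$, they satisfy the assumptions of Lemma 14. Since $q\le N$, the same list contains $a$ with probability at most $0.1$. ∎

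### A.5 Proofs of the main theorem and its application

PROOF OF THEOREM 8. The upper bounds follow from Theorem 9 with $\delta=1/10$. For $r\ge\log n$, use only $\lfloor\log n\rfloor$ rounds.

For the lower bound in part 1, apply Theorem 12 with a power of two $k=\Theta(\sqrt n)$ small enough that the dimension is less than $n$. Then apply Lemma 11.

For the other parts, let $N=\lfloor(n-1)/2\rfloor$. By Theorem 15 and Lemma 11, $\mathsf P_r(n)\ge C/28$ whenever (1) holds for all budgets with sum at most $C$.

First take $C=\lfloor(\log N)/200\rfloor$. The product in (1) is at most $e^{50C}\le N^{1/4}$ for every $r$, so (1) holds for large $n$. This gives $\mathsf P_r(n)=\Omega(\log n)$ with a mechanism that does not depend on $r$, and proves part 3.

For $r\le\log n$, take $C=\lfloor c\,r(n/\log n)^{1/(r+1)}\rfloor$ with a small absolute constant $c$. If $C<r$, then $c\,r(n/\log n)^{1/(r+1)}<\log n$, and part 2 follows from the logarithmic bound. If $C\ge r$, the inequality of arithmetic and geometric means bounds the product in (1) by $(101C/r)^{r-1}$. Using $r^2\le2^{r+1}$,
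$$C^2\prod_{i<r}(1+50C_i)\le r^2\Big(\frac{101C}r\Big)^{r+1}\le(202c)^{r+1}\frac n{\log n}.$$
For sufficiently small $c$, this implies (1) and proves part 2. ∎

PROOF OF COROLLARY 16. Use the $6$-private mechanism $V$, with $N=\lfloor(n-1)/2\rfloor$ and with $m$ chosen as in the proof of Theorem 15. A simulator must output $a$ with probability at least $0.89$. If its budgets satisfy (1) with the product taken over all $i\le r$, then Lemma 14 bounds this probability by $0.1$ for every seed.

The choice $C=\lfloor(\log N)/200\rfloor$ again works for every $r$. The computation above, with one more factor in the product, also applies to $C=\lfloor c\,r(n/\log n)^{1/(r+2)}\rfloor$. Finally, Lemma 11 composes $V$ with a linear map, so the resulting mechanism on the sphere is a softmax mechanism. ∎
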